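# Emulation of Digital Control Laws by Linear Compensators of Fixed Order or Arbitrarily Small Loop Gain for Ideal Buck Converters

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear compensator and an ordinary sawtooth modulator are shown to reproduce any finite-state digital controller of the buck converter that samples once per cycle, at the turn-off instant. The emulation holds cycle by cycle and indefinitely, with arbitrarily small duty-cycle and measurement errors. Two constructions are given. In the first, the loop gain is arbitrarily small at every frequency, and the loop starts by itself from any state. In the second, the compensator has order at most 40, whatever the size of the controller, and a prescribed start-up is used. Consequently, for continuous finite-horizon costs, linear compensators come arbitrarily close to the worst-case performance of any causal nonlinear law based on these samples. The results assume an ideal latched modulator, a known power stage in continuous conduction, and smooth bounded disturbances. No limit is placed on bandwidth or component precision.

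## I. INTRODUCTION

A buck converter with a linear compensator is a *hybrid* system, because the modulator turns a continuous signal into switching instants. An averaged model replaces the modulator by a gain and a saturation. The exact loop also feeds the switching ripple back into the modulator.

Fang [1] derived the exact condition for saddle-node bifurcation (SNB) in this loop, for an arbitrary loop gain $T(s)$. His S-plot is a Fourier series in the duty cycle whose coefficients are proportional to the values of $T(s)$ at the switching harmonics. These harmonics can fold the steady-state characteristic, causing jumps and coexisting solutions. A companion condition describes period doubling [2]. Sufficient conditions for global stability are given in [3], [4]. These results test a *given* loop. They do not determine which behaviors a linear loop can have.

That question also matters for design. Nonlinear digital controllers have been developed to obtain transients near the physical limit of the power stage [5], [6], on the view that linear compensation falls short of this limit. Suitably tuned PID control can approach it in particular transients [7].

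Three questions are addressed here:

1) Can an *arbitrary* digital control scheme be obtained from a linear compensator and a sawtooth?
2) Does this remain possible when the loop gain is *small*, or when the compensator order is *fixed*?
3) Can linear compensation match the *large-signal performance* of nonlinear control?

For an ideal latched modulator and a known power stage, each answer is yes, to any prescribed accuracy. The schemes covered include all finite-state controllers that sample the feedback signal at turn-off and use the reading from the next cycle on. Load disturbances must obey a given smoothness bound. The fixed-order result and the general performance comparison use a prescribed start-up. Controllers that sample several signals at the clock instant are also covered, provided that switched signals are sensed. These are existence theorems, and the compensators need very wide bandwidth and high precision.

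The idea is to use the folds of [1] as memory. Each transition of the controller is assigned a narrow range of duty cycles, so the *low-order digits* of the duty cycle store the state. The response to one turn-off edge selects the ranges available in the next cycle.

Several ingredients have precedents. Ripple feedback is a known source of nonlinearity in class-D amplifiers [8]. Periodic control and generalized holds remove some limitations of time-invariant control [9], [10]. Signaling through a control input goes back to [11]. Computation by coincidence of delayed pulses is used in spiking networks [12], [13]. Section IV borrows from Yarotsky [14] the storage of a table in one frequency, and the argument for rational independence. The emulation theorems for a single modulator with a linear time-invariant loop appear to be new.

Section II describes the loop and the control schemes. Sections III and IV give the two constructions. Section V applies them to transient performance, and Section VI treats multi-loop feedback and other converters. Section VII concludes.

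## II. BRIEF REVIEW OF THE LOOP AND THE CONTROL SCHEMES

Normalize the switching period and the source voltage to one. The gate signal $u$ equals 1 on $[n,n+d_n)$ and 0 in the rest of cycle $n$. The feedback signal $w$ is the output voltage in voltage mode control (VMC), or the inductor current in current mode control (CMC). In continuous conduction,

$$w=G_p[u+v],\qquad G_p(s)=\frac{N_p(s)}{LCs^2/\rho+(L/R+R_cC)s+1} \tag{1}$$

where $\rho=R/(R+R_c)$, and $N_p=1+sR_cC$ in VMC or $N_p=Cs/\rho+1/R$ in CMC [1]. Thus $G_p$ is stable and minimum-phase, with relative degree $\iota\in\{1,2\}$.

The signal $v$ is a disturbance referred to the switch node. For example, an extra load current $i_o$ gives $v=-L\,di_o/dt$ in VMC. Fix any $B>0$. A disturbance is *admissible* if $|v|,|\dot v|\le B$ and $\dot v$ is $B$-Lipschitz.

The compensator output is $y=r-G_c[w]$, with a constant offset $r$. The ramp slope $m>0$ is given. The switch turns off at the first $\tau\in[0,1]$ with $m\tau\ge y(n+\tau)$, and a latch keeps it off until the next cycle. If no such $\tau$ exists, $d_n=1$. The loop gain is $T(s)=G_c(s)G_p(s)/m$.

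The compensators in Sections III–V have the form

$$G_c=\kappa+H/G_p,\qquad\text{so that}\qquad T=(\kappa G_p+H)/m \tag{2}$$

where $H$ is stable and rational, has relative degree at least $\iota$, and satisfies $H(0)=0$. Then $G_c$ is stable and proper. Let $g$ be the *step response* of $H$. Adding the responses to all edges of $u$ shows that $d_n$ is the first $\tau$ at which

$$F_n(\tau):=m\tau-r+\kappa w(n+\tau)+\sum_{l\ge0}g(l+\tau)-\sum_{l\ge1}g(l+\tau-d_{n-l})+(g*\dot v)(n+\tau) \tag{3}$$

is nonnegative. The first sum depends only on the clock. Its derivative is, up to sign, the contribution of $H$ to the S-plot. The second sum carries the past turn-off instants.

Equation (3) describes the bounded response to inputs given for all time. An arbitrary initial state adds exponentially decaying *free responses* to $w$ and $F_n$.

**Threshold controllers.** A threshold controller has finitely many states. Each state owns a finite list of *tests*. Test $k$ has an owner $q_k^-$, a successor state $q_k^+$, a time $\tau_k\in(0,1)$, and a level $\theta_k$. The times are nondecreasing along each list, and the last level is $-\infty$. Define the margin

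$$\Delta_{n,k}=w(n+\tau_k)-\theta_k .$$

In cycle $n$, the controller takes the first test of its current state with $\Delta_{n,k}\ge0$. It sets $d_n=\tau_k$ and moves to $q_k^+$. Write $i\to k$ if $q_i^+=q_k^-$. A sequence of tests joined by arrows is a *path*.

Consider any digital controller that applies a duty cycle $D(q)\in(0,1)$, digitizes $w$ at that instant, and updates its state $q$ from the reading. It is the special case in which all tests of $q$ have the time $D(q)$ and decreasing levels.

**Emulation.** Let $0<\epsilon<1$. Cycle $n$ *executes* test $k$ with accuracy $\epsilon$ if

$$|d_n-\tau_k|\le\epsilon,\qquad \Delta_{n,k}\ge-\epsilon,\qquad \Delta_{n,k'}\le\epsilon\ \text{ for all }k'\text{ listed before }k . \tag{4}$$

The loop *follows* the controller if successive cycles execute the tests $k_n$ of a path. It then behaves as the controller would with timing and measurement errors of at most $\epsilon$.

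In a *prepared start* along a path $\cdots\to k_{-2}\to k_{-1}$, the switch is driven externally for $t<0$, and the loop is closed at $t=0$. The applied duty cycles are specified by the design and lie within $\epsilon$ of $\tau_{k_n}$. There is no free response in this case.

Choose $K\ge1$ so that all finite levels satisfy $|\theta_k|\le K$ and all bounded responses satisfy $|w|,|\dot w|\le K-1$. From any initial state, eventually $|w|,|\dot w|\le K$. The level $-\infty$ may then be replaced by $-K-1$. Thus $|\Delta_{n,k}|\le2K+1$, and the last test of each list has a margin of at least 1.

**Slots.** Both constructions give each test a *slot* $I_k=[a_k-\eta,a_k+\eta]\subset(0,1)$. The centers are distinct, increase along each list, and satisfy

$$|a_k-\tau_k|<\epsilon/(8K). \tag{5}$$

The half-width $\eta<\epsilon/2$ is small enough that the slots are disjoint. To extend a path by one cycle, it suffices to prove two statements:

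- (A) $d_n\in I_k$ for some $k$ with $k_{n-1}\to k$ and $\Delta_{n,k}\ge-\epsilon$.
- (B) $d_n\le a_k$ for every $k$ with $k_{n-1}\to k$ and $\Delta_{n,k}>\epsilon$.

## III. EMULATION WITH ARBITRARILY SMALL LOOP GAIN

In this construction, the turn-on edge produces a spike in every slot. The preceding turn-off edge raises or lowers each spike according to the transition table.

**Slots and heights.** Fix $r$ with $m\max_k\tau_k<r<m$. Add a *reset* slot with index 0 and an arbitrary successor $q_0^+$. Choose all centers in $(0,r/m)$, with $a_0$ the largest, so that 1 and the centers are linearly independent over $\mathbb Q$. Let $\gamma=\min\{r-ma_0,\,m-r\}$. Choose $\kappa>0$ with

$$\delta:=\kappa(2K+2)\le\gamma/8,\qquad \kappa\sup_\omega|G_p(j\omega)|<m\epsilon/3 .$$

Set $E_{i0}=m$ for all $i$. For $k\ne0$, set

$$E_{ik}=r-ma_k-\kappa\theta_k-\delta\,\mathbf 1_{\{i\not\to k\}} .$$

One has $E_{kk}\ge6\delta$ and $|E_{ik}-E_{kk}|\le\delta$.

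**A pulse with a small frequency response.** The derivative of $\min\{1,\ln^+(1/|t|)/M\}$ has a Fourier transform of modulus

$$\frac2M\left|\int_{e^{-M}}^1\frac{\sin\omega t}{t}\,dt\right|\le\frac4M .$$

Mollifying and rescaling time preserve this bound. This gives a smooth even function $b$, supported in $[-1,1]$, with $b=1$ on some interval $[-\varrho,\varrho]$ and $b'>0$ on $(-1,-\varrho)$. Define

$$g_0(t)=\sum_kE_{kk}\,b\Big(\frac{t-a_k}{\eta}\Big)-\sum_{i\ne k}(E_{ik}-E_{kk})\,b\Big(\frac{\varrho\,(t-1-a_k+a_i)}{2\eta}\Big). \tag{6}$$

Call the terms of the first sum *spikes* and those of the second *windows*. Each window is constant within $2\eta$ of its center. All centers are distinct, so for small $\eta$ the supports are disjoint and lie in $(0,2)$. Fix $M$ so large that the Fourier transform of $g_0'$ has modulus below $m\epsilon/3$. This choice does not depend on $\eta$.

**A rational filter.** With $x=e^{-t}$, write $g_0=x(1-x)^2f_0(x)$, where $f_0$ is smooth on $[0,1]$. Approximating $f_0$ in $C^1$ by a polynomial gives a function $g$ with

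$$|g-g_0|+|g'-g_0'|\le\eta e^{-t}. \tag{7}$$

This $g$ is the step response of a filter $H$ with negative integer poles, $H(0)=0$, and relative degree at least two. If $\eta<m\epsilon/3$, then (2) gives $\sup_\omega|T(j\omega)|<\epsilon$.

Replacing $g$ by $g_0$ in the sums of (3) changes them by at most $4\eta$. Also $|g*\dot v|\le B\|g\|_1=O(\eta)$. Take $\eta$ small, with $m\eta<\delta$, and wait for the free response to decay. These three errors then total less than $\kappa\epsilon/4$.

**Self-starting.** Only four lags in (3) can meet the support of $g_0$:

$$\tau,\qquad 1+\tau,\qquad 1+\tau-d_{n-1},\qquad 2+\tau-d_{n-2}. \tag{8}$$

Apart from the spikes, $F_n(\tau)$ therefore differs from $m\tau-r$ by less than $5\delta$, whatever the past. A spike contributes positively only through the lag $\tau$. Hence $F_n<0$ on $[0,a_0]$ outside the slots.

At $\tau=1-\eta$, no lag meets a spike, and $F_n>\gamma-6\delta>0$. Thus $d_n\le1-\eta$. At $\tau=a_0$ in the next cycle, only the lag $\tau$ contributes a spike, so $F_{n+1}(a_0)>m-r-5\delta>0$. It follows that $d_{n+1}$ and all later duty cycles lie in slots.

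**Execution of the tests.** Let $d_{n-1}\in I_i$, $d_{n-2}\in I_{i'}$, and $\tau\in I_k$ with $k\ne0$. The lags (8) are within $2\eta$ of

$$a_k,\qquad 1+a_k,\qquad 1+a_k-a_i,\qquad 2+a_k-a_{i'} .$$

By linear independence, only the first of these, and the third when $i\ne k$, are centers in (6). Using (5), one obtains for small $\eta$

$$\left|F_n(\tau)-\Big\{\kappa\Delta_{n,k}-\delta\,\mathbf 1_{\{i\not\to k\}}-E_{kk}\Big[1-b\Big(\frac{\tau-a_k}{\eta}\Big)\Big]\Big\}\right|<\frac{\kappa\epsilon}{2}. \tag{9}$$

If $i\to k$ and $\Delta_{n,k}\ge\epsilon/2$, then $F_n(a_k)>0$. This proves (B). Applied to the last test of $q_i^+$, it also shows that the reset slot is not reached. If $i\not\to k$, then $F_n<0$ on $I_k$. If $i\to k$, turn-off in $I_k$ requires $\Delta_{n,k}\ge-\epsilon/2$. This proves (A).

**Stability.** Let $v=0$. Call a periodic path *strict* if, in the periodic response to the duty cycles $\tau_{k_n}$, each test $k_n$ has a positive margin and all tests listed before it have negative margins. The power stage is stable, so duty-cycle errors of size $\epsilon$ change these margins by $O(\epsilon)$. For small $\epsilon$, (4) therefore forces a solution prepared along a strict path to stay on it, with all these margins exceeding $2\epsilon$ in modulus.

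Whenever $\Delta_{n,k_n}\ge\epsilon$, one has $d_n\le a_{k_n}$, and (9) gives $\kappa\epsilon/2\le E_{k_nk_n}(1-b)\le\delta$ at turn-off. Thus $(d_n-a_{k_n})/\eta$ lies in a compact subinterval of $(-1,-\varrho)$ that does not depend on $\eta$. The spike has slope at least $c_0/\eta$ there, with $c_0>0$. On a strict path, $F_n$ is negative before this part of the slot and strictly increasing on it.

Compare two solutions that execute the same strict path for $n\ge n_0$, and let $e_n$ be the absolute difference of their duty cycles. Subtract their equations $F_n(d_n)=0$. The window terms cancel. By (7) and the stability of $G_p$,

$$e_n\le c_1\eta\sum_{l\ge0}\lambda^le_{n-l}+c_2\lambda^n,\qquad n\ge n_0 . \tag{10}$$

Here $c_1$ and $\lambda<1$ are independent of $\eta$, and $c_2$ is proportional to the size of the free responses. Take $c_1\eta\sum_{l\ge0}\lambda^{l/2}\le1/2$. Induction gives $e_n\le c_3\lambda^{n/2}$ for any $c_3\ge2c_2$ for which this bound holds before $n_0$.

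Apply this estimate to the prepared solution and its shift by one period. The solution converges to a periodic limit, which obeys the first-crossing rule by the sign and slope properties just shown. A small change in the initial state of this periodic solution preserves the path. Then (10) holds with $n_0=0$ and $e_n=0$ for $n<0$, which proves exponential stability. The following theorem has been established.

**Theorem 1:** *Let the power stage (1), the ramp slope, the bound $B$, a threshold controller, and $0<\epsilon<1$ be given. There are an offset $r$ and a stable proper rational compensator with*

$$\sup_\omega|T(j\omega)|<\epsilon$$

*such that, for every admissible disturbance and every initial state, the loop follows the controller with accuracy $\epsilon$ after a finite time. After a prepared start, it continues the given path from cycle 0.*

*Suppose also that finitely many strict periodic paths are given, $\epsilon$ is small enough, and $v=0$. Then each path is executed by an exponentially stable periodic solution of the same period. This solution attracts every solution that eventually executes the same tests in the same cycles.*

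*Remarks:*

(a) A controller with only unconditional tests can contain any finite collection of periodic duty-cycle patterns. Up to $\epsilon$, all of them can therefore coexist as stable solutions, with a loop gain below $-100$ dB at every frequency.

(b) This does not conflict with [1]. Each harmonic gain is small, but their sum in the S-plot is large.

## IV. EMULATION WITH A COMPENSATOR OF ORDER 40

The order in Theorem 1 is not bounded. A fixed order is obtained in two stages. First, the controller is encoded in two functions with few exponentials, one for the clock and one for the turn-off edges. Then a single filter is made to respond differently to the two kinds of edges. Auxiliary symbols are defined anew in this section, and $\kappa=1$.

Attach to each state a sign that changes in every cycle. This doubles the controller without changing its behavior. Let $\chi_k$ be the sign of the owner of test $k$. Label the states by distinct numbers in $[0,1]$, so that $q_k^\pm$ are numbers.

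**Slots.** Let $f(t)=\sin\pi Mt-\beta e^{-t}$, where $M$ is a positive integer. For small $\beta>0$, the zeros of $f$ in $[0,1]$ are among

$$z_p=p/M+\xi\big(\beta(-1)^pe^{-p/M}\big),\qquad p=0,\dots,M,$$

where $\xi$ is the local inverse of $e^t\sin\pi Mt$ at zero. The function $\xi$ is not a polynomial, since otherwise $\xi(e^t\sin\pi Mt)=t$ would hold at both $t=0$ and $t=1/M$.

Let $n_0,\dots,n_M$ be integers, not all zero. For large $l$, the sum $\sum_pn_p\big((-1)^pe^{-p/M}\big)^l$ is nonzero, because one term dominates. Since $\xi$ has infinitely many nonzero Taylor coefficients, $\sum_pn_pz_p$ is a nonconstant analytic function of $\beta$. Hence $1,z_0,\dots,z_M$ are linearly independent over $\mathbb Q$ for all but countably many small $\beta$.

Take $M$ large and fix such a $\beta$. Select the slot centers from these zeros, subject to the conditions in Section II. Call the other zeros *unused*. By Kronecker's theorem [15, Ch. XXIII], a real $\omega$ can be chosen so that $\omega,\omega z_0,\dots,\omega z_M$ approximate any prescribed phases modulo $2\pi$ as closely as desired.

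**The transition table.** Define

$$\phi(t)=\sin\omega_1t-\cos\omega_2t\cos\omega_3t-\cos\omega_4t\cos\omega_5t$$

with the target phases of Table I.

Table I
TARGET PHASES MODULO $2\pi$.

| Frequency $\omega$ | $\omega$ | $\omega a_k$ if $\chi_k=1$ | $\omega a_k$ if $\chi_k=-1$ |
|---|---|---|---|
| $\omega_1$ | $\pi/2$ | $0$ | $0$ |
| $\omega_2$ | $3\pi/4$ | $-3\pi/8$ | $3\pi/8$ |
| $\omega_3$ | $0$ | $q_k^-$ | $q_k^+$ |
| $\omega_4$ | $3\pi/4$ | $3\pi/8$ | $-3\pi/8$ |
| $\omega_5$ | $0$ | $q_k^+$ | $q_k^-$ |

Substitution of the exact target phases gives

$$\begin{aligned}
\chi_i\ne\chi_k:&\quad \phi(1+a_k-a_i)=1-\cos(q_k^--q_i^+),\\
\chi_i=\chi_k:&\quad \phi(1+a_k-a_i)>1,\qquad \phi(2+a_k-a_i)=0 .
\end{aligned}\tag{11}$$

Thus $\phi(1+a_k-a_i)$ is zero if $i\to k$, and is at least some $\phi_0>0$ otherwise. Put

$$\psi(t)=e^{\Lambda(2-t)}\phi(t),\qquad t_l=l+\tau-d_{n-l},\qquad \Sigma_n(\tau)=\sum_{l\ge1}\psi(t_l).$$

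Suppose for the moment that $\tau=a_k$ and that the past duty cycles are slot centers along a path. With $\alpha=1-\max_{i,k}|a_k-a_i|>0$, one has

$$t_1\le2-\alpha,\qquad t_l\ge l-1+\alpha,\qquad t_l-t_1\ge l-2+\alpha .$$

If $k_{n-1}\to k$, the first two terms of $\Sigma_n$ vanish by (11), and the rest is $O(e^{-\Lambda\alpha})$. Otherwise, for large $\Lambda$,

$$\Sigma_n\ge e^{\Lambda\alpha}\big(\phi_0-O(e^{-\Lambda\alpha})\big).$$

The tail bounds use only $|\phi|\le3$. One can therefore fix $\Lambda\ge1$ first, and then choose the five frequencies accurately enough that

$$|\Sigma_n(a_k)|<\epsilon/16\ \text{ if }k_{n-1}\to k,\qquad \Sigma_n(a_k)>2K+3\ \text{ otherwise.} \tag{12}$$

For all arguments, $|\Sigma_n|\le K_1:=3e^{2\Lambda}/(1-e^{-\Lambda})$. Moving $\tau$ and the past duty cycles by at most $\eta$ changes $\Sigma_n$ by $O(\eta)$.

**The levels.** Let

$$P(t)=Ae^{-t}\cos\omega_0t-Wf(t)^2 .$$

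Choose $A$ large. By Kronecker's theorem, choose $\omega_0$ so that $|P(a_k)+ma_k+\theta_k|<\epsilon/16$ for every test, and $P<-(K+m+K_1+2)$ at every unused zero. These values do not depend on $W$. Next choose $\eta$ small. Finally choose $W$ so large that $P<-(K+m+K_1+1)$ at all points of $[0,1]$ at distance at least $\eta$ from the $z_p$. Define

$$Z_n(\tau)=w(n+\tau)+m\tau+P(\tau)-\Sigma_n(\tau).$$

Whenever the past duty cycles lie in slots along a path, (5) and (12) give

$$\begin{aligned}
&Z_n\le-1\ \text{ outside the slots }I_k\text{ with }k_{n-1}\to k,\\
&Z_n\le\Delta_{n,k}+\epsilon/2\ \text{ on each such slot, and }\ Z_n(a_k)\ge\Delta_{n,k}-\epsilon/2 .
\end{aligned}\tag{13}$$

**Separation of the two edges.** In $Z_n$, the clock and the turn-off edges use different functions. In (3), they use the same $g$. To separate them, the turn-off instants are locked a quarter period away from the turn-on instants on a fast carrier. Its frequency $\nu$ is a multiple of $2\pi$, that is, a switching harmonic.

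Write $P=P_0+P_1$, where $P_0=-W\sin^2\pi Mt$ has period one and $P_1$ decays exponentially. For constants $U$ and $V\ge1$ to be chosen, put

$$\sigma=V^{-2},\qquad \mu(t)=(1-e^{-\sigma})e^{-\sigma t},\qquad p(t)=P_1(t)-P_1(t+1)+\mu(t)P_0(t).$$

Then $\sum_{l\ge0}p(l+\tau)=P(\tau)+O(\sigma)$. Set $r=U+2V$ and

$$g_0(t)=[p(t)+U\mu(t)]\sin\nu t+\psi(t)\cos\nu t-V\mu(t)\cos2\nu t . \tag{14}$$

The function $p+U\mu$ has the eight exponents

$$-1\pm j\omega_0,\quad -1\pm j\pi M,\quad -2,\quad -\sigma,\quad -\sigma\pm j2\pi M ,$$

and $\psi$ has at most ten. The filter $H_0$ with step response $g_0$ is therefore stable and proper, of order at most $16+20+2=38$. Let $H=H_0/(1+s/\Gamma)^\iota$. Since $G_p$ has $2-\iota$ zeros, the compensator (2) has order at most 40.

The remaining constants are fixed in the order $U,V,\nu,\Gamma$. The requirements on the last two are as follows.

For a term $e^{\lambda t}$ of $g_0$, integration by parts bounds its convolution with $\dot v$ by $B(1+1/\sigma)/|\lambda|$. All these $|\lambda|$ tend to infinity with $\nu$. Take $\nu$ so large that $|g_0*\dot v|\le1/V$, and that $Z_n$ changes by at most $1/V$ in a carrier period. Require also that $2\pi/\nu<\eta$ and that all slots lie beyond $(2\pi+1)/\nu$.

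The low-pass factor has a nonnegative impulse response of unit area, so $|g*\dot v|\le1/V$ as well. If $1-\Theta(t)$ is its step response, then

$$g-g_0=-g_0(0)\Theta-\Theta*g_0',\qquad 0\le\Theta(t)\le(1+\Gamma t)e^{-\Gamma t}.$$

Here $|g_0(0)|\le3e^{2\Lambda}+1$. For large $\Gamma$, replacing $g$ by $g_0$ changes the sums in (3) by at most $1/V$ when $\tau\ge1/\nu$. For $\tau<1/\nu$, the change is bounded independently of $V$.

**The switching function.** Define the phases $x=\nu\tau-\pi/2$ and $x_l=\nu d_{n-l}-\pi/2$, reduced to $(-\pi,\pi]$. Assume inductively that the past duty cycles lie in slots along a path, and that

$$|x_l|\le\delta:=V^{-2/3}\qquad\text{for all }l\ge1. \tag{15}$$

The prepared start uses a point of phase zero in each slot, so this holds for $n=0$.

The carrier phase is $\pi/2+x$ at every turn-on lag, and $x-x_l$ at the turn-off lag $t_l$. The weights $\mu_l=\mu(l-1)$ sum to one, and $\mu(t_l)=\mu_l(1+O(\sigma))$. Substituting (14) into (3) gives, for $\tau\ge1/\nu$,

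$$F_n(\tau)=Z_n(\tau)-2V\,\Pi(x)-U(1-\cos x)+Y+O(1/V), \tag{16}$$

where

$$\Pi(x)=\sin^2x+\sum_{l\ge1}\mu_l\sin^2(x-x_l),$$

$$\begin{aligned}
Y={}&(\cos x-1)P(\tau)-\sin x\sum_{l\ge0}\psi(l+\tau)\\
&+\sum_{l\ge1}\Big\{\psi(t_l)[1-\cos(x-x_l)]-[p(t_l)+U\mu_l]\sin(x-x_l)\Big\}.
\end{aligned}$$

The sums of $|p|$ and $|\psi|$ over these lags are bounded independently of $U$, $V$ and $\nu$. Hence there is a constant $c_0$, also independent of them, with

$$|Z_n+Y|\le c_0+U(|\sin x|+\delta). \tag{17}$$

Fix $U=c_0+1$. Then $|Y|\le c_1(|x|+\delta)$, with $c_1$ independent of $V$ and $\nu$. The estimates below are taken as $V\to\infty$. They are uniform in the cycle, the path and the disturbance.

*No turn-off occurs at the start of the cycle.* For $\tau<1/\nu$, (16) holds with a bounded error, and $\sin^2x\ge\cos^21$. Thus $F_n<0$ there.

*Statement (B) holds.* Suppose that $k_{n-1}\to k$ and $\Delta_{n,k}>\epsilon$. At the last instant $\tau\le a_k$ with $x=0$, (13), (15) and (16) give

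$$F_n(\tau)\ge\epsilon/2-2V\delta^2-c_1\delta-O(1/V)>0 .$$

Thus $d_n\le a_k$. Applied to the last test, this gives $d_n<1$ and $F_n(d_n)=0$.

*Statement (A) holds.* At $\tau=d_n$, (16) and (17) give $\sin x=O(V^{-1/2})$. If $\cos x\le0$, they also give $F_n\le c_0-U+o(1)<0$, which is impossible. Hence $x=O(V^{-1/2})$ and $Y=o(1)$. Now (16) yields $Z_n(d_n)>-\epsilon/2$, and (13) gives (A).

*The phase stays locked.* Suppose that $|x|>\delta$ at $\tau=d_n$. The preceding carrier period contains an instant $\tau'$ of phase $x/2$, with $1/\nu\le\tau'<d_n$. Since $|x_l|<|x|=O(V^{-1/2})$,

$$\Pi(x)-\Pi(x/2)=\tfrac32x^2-x\sum_l\mu_lx_l+O(x^4)\ge\tfrac14x^2 .$$

Therefore

$$F_n(\tau')-F_n(d_n)\ge\tfrac12Vx^2-4c_1|x|-O(1/V)>0,$$

because $|x|>V^{-2/3}$. The switch would already have turned off by $\tau'$, a contradiction. Thus (15) holds in the next cycle, and the induction is complete.

Finally, $H_0$ is a sum of multiples of $s/(s-\lambda)$, with coefficients independent of $\nu$. It tends to zero on every bounded frequency band as $\nu\to\infty$, and $|H(j\omega)|\le|H_0(j\omega)|$. This proves the second theorem.

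**Theorem 2:** *Let the power stage (1), the ramp slope, the bound $B$, a threshold controller, and $0<\epsilon<1$ be given. There are an offset $r$ and a stable proper rational compensator of order at most 40 with the following property. After a prepared start along any path, and for every admissible disturbance, the loop continues that path and follows the controller with accuracy $\epsilon$ in all cycles $n\ge0$. One can also require $|G_c(j\omega)-1|<\epsilon$ on any prescribed bounded frequency band.*

*Remarks:*

(a) The proof tolerates an additional continuous comparator error of size $1/V$. A sufficiently long finite preparation therefore suffices. Self-starting and asymptotic stability are not claimed in Theorem 2.

(b) Small gain and fixed order cannot be combined. A stable strictly proper $T(s)$ of order $N$ has an impulse response with $L^1$ norm at most $2N\sup_\omega|T(j\omega)|$ [16, Ch. 4]. Since $0\le u\le1$, every solution with $v=0$ satisfies

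$$\limsup d_n-\liminf d_n\le2N\sup_\omega|T(j\omega)| .$$

## V. TRANSIENT PERFORMANCE: LINEAR AND NONLINEAR CONTROL

Let $\mathcal V$ be a set of admissible disturbances that is closed, and hence compact, under locally uniform convergence. Fix a horizon $N$. Let $J(v,d)$ be a continuous cost, where $d=(d_n)_{n<N}$ carries the product topology. Examples are the peak voltage deviation and the integrated squared error on $[0,N]$.

Let the duty cycle be $D\in(0,1)$ for $t<0$. A *causal law* is a rule

$$d_n=\Phi_n(w_0,\dots,w_{n-1})\in[0,1],\qquad w_l=w(l+d_l),\qquad 0\le n<N, \tag{18}$$

where the functions $\Phi_n$ are arbitrary and may be discontinuous. Fix such a law and a number $c$ above its worst-case cost. The law is now replaced by a threshold controller that tolerates small errors.

For a history $h=(w_0,\dots,w_{n-1})$ that occurs under (18), let $X_h$ be the set of pairs $(v,(d_l)_{l<n})$ that produce it. The duty cycles are determined by $h$, so $X_h$ is compact. The claim is that there are a neighborhood $\mathcal N_h$ of $X_h$, a finite tree of controller states, and an accuracy, such that following the tree from any pair in $\mathcal N_h$ gives $J<c$.

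For $n=N$, the claim follows from continuity of $J$. Suppose it holds for histories of length $n+1$. Let $S$ be the compact set of values of $w_n$ that can follow $h$ under (18). By compactness, each $\zeta\in S$ has a number $\delta_\zeta>0$ with the following property: if a pair is within $\delta_\zeta$ of $X_h$, and

$$|d_n-\Phi_n(h)|\le\delta_\zeta,\qquad |w_n-\zeta|\le2\delta_\zeta ,$$

then the extended pair lies in $\mathcal N_{(h,\zeta)}$.

Cover $S$ by finitely many intervals $(\zeta-\delta_\zeta,\zeta+\delta_\zeta)$. Create a state that digitizes $w$ at a time in $(0,1)$ close to $\Phi_n(h)$. If a quantization bin meets one of these intervals, let it lead to the tree of the corresponding history $(h,\zeta)$. With sufficiently fine bins, small errors and a small $\mathcal N_h$, the reported bin meets one of the intervals, and the displayed inequalities hold. This proves the claim by backward induction.

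Take the tree of the empty history. Add a waiting state with two tests at time $D$, leading to itself and to the root, for use in the prepared start. Theorems 1 and 2 then give the following result.

**Corollary:** *Suppose that some causal law (18) achieves $\sup_{v\in\mathcal V}J<c$. Then a stable linear compensator of order at most 40 achieves $J<c$ for every $v\in\mathcal V$, after a prepared start with duty cycles arbitrarily close to $D$. So does a stable linear compensator with arbitrarily small loop gain.*

**Example.** (Minimum-time recovery with global stability.) Consider VMC with $R_c=0$. Assume that the power stage does not ring at a nonzero multiple of half the switching frequency. When $v=0$, two successive samples at duty cycle $D$ then determine the power-stage state $x_n$ at time $n$. A smooth load step is a pulse in $v$, after which $v=0$.

Let $x^*$ and $w^*$ be the nominal state and sample at duty cycle $D$. Use a norm in which the one-cycle transition matrix is a contraction, and fix $\rho_0>0$. Let $N^*(x)$ be the least number of cycles in which *any* duty-cycle sequence brings $x$ within $\rho_0$ of $x^*$. This number is bounded on bounded sets. Fix a bounded set that contains all bounded responses and that every trajectory eventually enters for good.

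The controller idles at duty cycle $D$ while the sample lies in a window about $w^*$. The window is twice as wide as the range of samples from states within $2\rho_0$ of $x^*$. If $w_n$ is outside it, the controller digitizes $w_n$ and $w_{n+1}$ at duty cycle $D$. With fine resolution, the readings confine $x_{n+2}$ to a set of diameter below $\rho_0/2$. The controller selects a point of this set with the smallest $N^*$, plays its optimal sequence (moved slightly into $(0,1)$), and returns to idle.

For small $\epsilon$, contraction puts the state within $2\rho_0$ of $x^*$ by cycle

$$n+2+N^*(x_{n+2}),$$

and idling keeps it there. This holds whenever $v=0$ from time $n$ on.

Apply Theorem 1. With $v=0$, every solution eventually follows the controller, and hence eventually idles forever. The idle test is a strict path of period one. The linear loop therefore has a *globally asymptotically stable* period-one solution. After start-up, it also has the recovery bound above, with two cycles for observation, for admissible load steps of every size. □

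## VI. MULTI-LOOP FEEDBACK AND OTHER CONVERTERS

Consider any converter driven by the same modulator, with a vector $\mathbf w$ of sensed signals. Assume that $|\mathbf w|\le K$ and that $\mathbf w$ is $K$-Lipschitz during operation. Let the compensator receive $u$ and the *switched* signals $u\mathbf w$. The switch current $ui_L$ is such a signal.

Replace the margins by $\Delta_{n,k}=\langle\mathbf e_k,\mathbf w(n)\rangle-\theta_k$, where $\mathbf e_k$ is a unit vector. In Section III, apply $H$ directly to $u$. Replace $\kappa w$ by the output of a filter on $u\mathbf w$ whose vector step response approximates

$$\kappa\sum_{k\ne0}\mathbf e_k\,b\big(\varrho(t-a_k)/\eta\big)$$

in the sense of (7).

The continuous variation of $\mathbf w$ contributes $O(\eta)$ to this output. At most two edges meet the support, so the output is bounded by $2\kappa K+O(\eta)$, and the bound $5\delta$ used for self-starting still holds. Once the duty cycles lie in slots, linear independence shows that the output on $I_k$ is $\kappa\langle\mathbf e_k,\mathbf w(n)\rangle+O(\eta)$. Thus (9), (A) and (B) hold with the new margins.

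One list of these tests can digitize the whole vector, by the standard device of slicing a ball into small caps. Let $\beta>0$ with $K/\beta$ an integer. Choose a finite set of unit vectors such that $\max_{\mathbf e}\langle\mathbf e,\mathbf x\rangle\ge|\mathbf x|-\beta$ whenever $|\mathbf x|\le K$. List all these directions at the level $K-\beta$, then at $K-2\beta$, and so on down to zero. End with an unconditional test.

Suppose that the test $(\mathbf e,\theta)$ is executed with accuracy at most $\beta$. Then $\langle\mathbf e,\mathbf w(n)\rangle\ge\theta-\beta$. The tests at the preceding level, or the bound $K$ at the first level, give $|\mathbf w(n)|\le\theta+3\beta$. Hence

$$|\mathbf w(n)-\theta\mathbf e|^2\le8K\beta+9\beta^2 .$$

If the unconditional test is executed, then $|\mathbf w(n)|\le2\beta$. Each test thus supplies a reading, $\theta\mathbf e$ or $0$, that is arbitrarily accurate for small $\beta$. This gives the last theorem.

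**Theorem 3:** *Let $D(q)\in(0,1)$ and $\Phi(q,\mathbf w)$ define any controller with finitely many states, and let $\epsilon>0$. There are an offset $r$ and a stable rational linear compensator with inputs $u$ and $u\mathbf w$ such that, from any compensator state and for every $\mathbf w$ bounded and Lipschitz with constant $K$, all sufficiently late cycles satisfy*

$$|d_n-D(q_n)|\le\epsilon,\qquad q_{n+1}=\Phi(q_n,\hat{\mathbf w}_n),\qquad |\hat{\mathbf w}_n-\mathbf w(n)|\le\epsilon$$

*for some states $q_n$ and readings $\hat{\mathbf w}_n$.*

## VII. CONCLUSION

The switching harmonics that enter the SNB condition of [1] are enough to store and update the state of a digital controller. For the ideal latched loop, the three questions have these answers:

1) Every threshold controller is emulated by a linear compensator to any accuracy. With switched sensing, so is every clock-sampled finite-state controller with one cycle of delay.
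2) The loop gain can be arbitrarily small at all frequencies. Alternatively, with a prepared start, the compensator order can be at most 40. The two properties cannot hold together for controllers whose duty cycles keep varying by a fixed amount without disturbance.
3) For continuous finite-horizon costs, no causal law based on the turn-off samples improves on the infimum over linear compensators with a prepared start.

Any limitation that separates linear compensation from these digital schemes must therefore use a further restriction, such as bandwidth, noise, start-up or component tolerance. The least possible order, self-starting at a fixed order, and the bandwidth needed for a given controller are not determined here.

## REFERENCES

[1] C.-C. Fang, "Closed-form critical conditions of saddle-node bifurcations for buck converters," arXiv preprint, Apr. 2012.

[2] C.-C. Fang, "Closed-form critical conditions of subharmonic oscillations for buck converters," arXiv:1203.5612, 2012.

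[3] A. Kh. Gelig and A. N. Churilov, *Stability and Oscillations of Nonlinear Pulse-Modulated Systems*. Birkhäuser, 1998.

[4] A. N. Churilov, "An LMI approach to stability analysis of PWM DC-DC buck converters," arXiv:math/0610664, 2006.

[5] G. Feng, E. Meyer, and Y.-F. Liu, "A new digital control algorithm to achieve optimal dynamic performance in DC-to-DC converters," *IEEE Trans. Power Electron.*, vol. 22, no. 4, 2007.

[6] Z. Zhao and A. Prodić, "Continuous-time digital controller for high-frequency DC-DC converters," *IEEE Trans. Power Electron.*, vol. 23, no. 2, 2008.

[7] S. Kapat and P. T. Krein, "Formulation of PID control for DC-DC converters based on capacitor current: A geometric context," *IEEE Trans. Power Electron.*, vol. 27, no. 3, 2012.

[8] L. Risbo and C. Neesgaard, "PWM amplifier control loops with minimum aliasing distortion," *120th Audio Engineering Society Convention*, 2006.

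[9] P. P. Khargonekar, K. Poolla, and A. Tannenbaum, "Robust control of linear time-invariant plants using periodic compensation," *IEEE Trans. Autom. Control*, vol. 30, no. 11, 1985.

[10] P. T. Kabamba, "Control of linear systems using generalized sampled-data hold functions," *IEEE Trans. Autom. Control*, vol. 32, no. 9, 1987.

[11] H. S. Witsenhausen, "A counterexample in stochastic optimum control," *SIAM J. Control*, vol. 6, no. 1, 1968.

[12] W. Maass, "Lower bounds for the computational power of networks of spiking neurons," *Neural Computation*, vol. 8, no. 1, 1996.

[13] E. M. Izhikevich, "Polychronization: Computation with spikes," *Neural Computation*, vol. 18, no. 2, 2006.

[14] D. Yarotsky, "Elementary superexpressive activations," *Proc. ICML*, 2021, arXiv:2102.10911.

[15] G. H. Hardy and E. M. Wright, *An Introduction to the Theory of Numbers*, 5th ed. Oxford University Press, 1979.

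[16] K. Zhou, J. C. Doyle, and K. Glover, *Robust and Optimal Control*. Prentice Hall, 1996.
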